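# A Rate-Optimal Conditional Independence Test for Mixed Data under Feedback and Application in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Overview

Huegle, Hagedorn, and Schlosser [7] state that their conditional independence (CI) test `mCMIkNN` has level $\alpha$ on i.i.d. mixed data, has power tending to one, and makes the PC algorithm consistent. These guarantees have two limits. First, their assumptions admit every null law with a Lebesgue density, so finite-sample level and consistency cannot both hold [16]. Second, data are often collected with *feedback*, for instance when machine settings are adjusted after each quality measurement. Local permutation can then fail even if $Z$ is discrete.

We construct a test, `mFeedCI`, that has level $\alpha$ at every sample size under arbitrary unknown feedback. It needs smoothness of only one conditional marginal, and it is consistent against every alternative on ergodic data. We also determine the weakest dependence that any test with this level guarantee can detect.

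Let the range of $Z$ consist of $K_0$ atoms and $K_d$ cubes of dimension $d\ge1$. Let the regressions of $X$ and $Y$ have smoothness $a\le b$. For a conditional covariance of constant sign, the detection boundary is

$$\rho_n^{+}=\frac1{\sqrt n}+\Big(\frac{K_0}{n}\Big)^{3/2}+\sum_{d\ge1}\Big(\frac{K_d}{n}\Big)^{\gamma_d},\qquad \gamma_d=\min\Big\{\frac{a+b}{2a+d},\frac{2b}{2b+d}\Big\}.$$

For a conditional covariance of arbitrary sign and smoothness $s$, it is

$$\rho_n^{\pm}=\rho_n^{+}+\frac{K_0}{n}+\frac{K_0^{1/3}}{\sqrt n}+\sum_{d\ge1}\Big(\frac{K_d}{n}\Big)^{s/(2s+d)}.$$

The upper and lower bounds agree up to constants, with one exception: if $a<b=d/2$, the upper bound has a factor $\log n$ on $(K_d/n)^{\gamma_d}$. We write $\bar\rho_n^{+}$ and $\bar\rho_n^{\pm}$ for the rates with this factor included.

The atom terms, and the exponents $\gamma_d$ for $a<b$, are better than those obtained by plugging in optimal regression estimates. For example, testing CI of two binary variables given $K$ categories under feedback takes $\Theta(K/\varepsilon+K^{2/3}/\varepsilon^2)$ samples, whereas learning the conditional laws takes $\Theta(K/\varepsilon^2)$.

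Section A gives the assumptions and the test. Section B proves validity, power, and optimality. Section C treats causal discovery, and Section D lists limitations.

## A `mFeedCI`: Assumptions, Construction, and Computational Complexity

We observe $(X_t,Y_t,Z_t)_{t=1}^n$ and begin with the conditions used below.

**Assumptions 1**

- *(A1) There are a filtration $(\mathcal F_t)$ and a Markov kernel $P_{XY|Z}$ such that $Z_t$ is $\mathcal F_{t-1}$-measurable, and $(X_t,Y_t)$ is $\mathcal F_t$-measurable with law $P_{XY|Z=Z_t}$ given $\mathcal F_{t-1}$.*
- *(A2) $\mathcal Z$ is the disjoint union of $K_d$ copies of $[0,1]^d$, $d=0,\dots,D$. The spaces $\mathcal X,\mathcal Y$ are standard Borel. They carry fixed countable families of features $\xi:\mathcal X\to[-1,1]$ and $\eta:\mathcal Y\to[-1,1]$, each separating finite signed measures.*
- *(A3) For known $0\le a\le b$ with $b>0$, and for all features, $f(z)=\mathbb E[\xi(X)|Z=z]$ lies in $\mathcal H^a$ and $g(z)=\mathbb E[\eta(Y)|Z=z]$ lies in $\mathcal H^b$.*
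- *(A4) For some law $P_Z$ and every bounded measurable $\varphi$, $\frac1n\sum_{t\le n}\varphi(Z_t)\to\int\varphi\,dP_Z$ almost surely.*

For $r>0$, $\mathcal H^r$ consists of the functions $\mathcal Z\to[-1,1]$ whose Hölder norm of order $r$ (using derivatives up to order $\lceil r\rceil-1$) is at most a fixed $\Lambda\ge1$ on each cube. Values at atoms are unrestricted. The class $\mathcal H^0$ contains all measurable functions into $[-1,1]$.

The hypothesis $H_0$ says that $P_{XY|Z=z}$ is a product measure for every $z$. We write $c(z)=\operatorname{Cov}(\xi(X),\eta(Y)|Z=z)$ and fix $s>0$. Constants $C$ depend only on $a,b,s,\Lambda,D$. We take $n\ge96\sum_dK_d$; for smaller $n$, the test does not reject.

**(A1):** The next $Z_t$ may depend on the entire past through an unknown rule. This covers i.i.d. samples, fixed designs, lagged conditioning variables, and closed-loop control.

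In contrast, the analyses of local permutation [3,8], which is also used in [7,14], concern independent samples and bound the level by $\alpha$ plus an error term. The minimax theory in [2,13] and the mixed-data test in [6] also concern independent samples. The time series tests in [17,22] are asymptotic and restrict the temporal dependence. The randomization tests in [11] require a known sampling rule.

To see how feedback affects permutation, let $X_t,Y_t$ be independent fair signs. Keep opening new atoms, and visit an atom a second time exactly when its first observation has $X=Y$. Swapping the two $X$-values in such an atom lowers $\sum_tX_tY_t$ by $(X-X')(Y-Y')$. This equals $4$ with probability $1/4$ and is $0$ otherwise. Hence the within-atom permutation p-value tends to zero under $H_0$.

**(A2):** A vector of categorical coordinates, continuous coordinates, and mixtures with finitely many known point masses has this form once the continuous ranges are mapped into $[0,1]$. Unlike [7], we need neither non-singularity nor a bounded density ratio.

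**(A3):** Some regularity of the null is unavoidable. Without it, even pointwise asymptotic level rules out consistency against all alternatives [19]. The choice $a=0$ leaves $P_{X|Z}$ unrestricted. With Lipschitz features, the atoms of $P_{Y|Z=z}$ may move with $z$, which continuity in total variation would forbid.

**(A4):** This holds for i.i.d. and for stationary ergodic data. We use it only for the consistency statements.

The construction uses defensive forecasting, due to Vovk, Takemura, and Shafer [21], in the supermartingale form of [4]. We include the short proof.

**Lemma 1 (Defensive Forecasting).** *Let $x_t\in[-1,1]$ be adapted. Let $\psi_{i,t}:[-1,1]\to\mathbb R$ be predictable continuous functions, for finitely many $i$, with weights $\pi_i>0$ and $\sum_i\pi_i\le1$. Then there are predictable $u_t\in[-1,1]$ such that, on every path and for every $i$,*

$$\sum_t(x_t-u_t)\psi_{i,t}(u_t)\le\frac12\sum_t\psi_{i,t}(u_t)^2+\log\frac1{\pi_i}.\tag{1}$$

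*Proof.* Put $F_t=\sum_i\pi_i\exp\sum_{r\le t}[(x_r-u_r)\psi_{i,r}(u_r)-\psi_{i,r}(u_r)^2/2]$. Write $F(x,u)$ for its value when $(x_t,u_t)=(x,u)$. Hoeffding's lemma gives
$$\tfrac{1+u}2F(1,u)+\tfrac{1-u}2F(-1,u)\le F_{t-1}.$$
Choose $u_t=1$ if $F(1,1)\ge F(-1,1)$. Otherwise, choose $u_t=-1$ if $F(-1,-1)\ge F(1,-1)$. If neither holds, choose the smallest root of $F(1,u)=F(-1,u)$. In each case $F(\pm1,u_t)\le F_{t-1}$. Convexity in $x$ yields $F_t\le F_{t-1}\le1$, which implies (1). □

**Residual Statistic $S$:** Fix features $\xi,\eta$, a weight function $w:\mathcal Z\to[-1,1]$, and an integer $m\ge1$. Put $x_t=\xi(X_t)$, $y_t=\eta(Y_t)$, and $w_t=w(Z_t)$. Let $I$ contain all times except the first $m$ visits to each atom, and set

$$S=\sum_{t\in I}w_t(x_t-u_t)(y_t-v_t).$$

This has the form of a weighted generalized covariance measure [15,16]. The gain comes from the choice of $u_t$, which is designed to cancel bias.

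*At an atom*, $v_t$ is the mean of $y$ over the first $m$ visits. The value $u_t$ is $x$ at the preceding visit to this atom that lies in $I$, or $0$ if there is none. Such differencing is classical for panel data [1].

*On the cubes of dimension $d\ge1$*, we use only the times $I_d$ spent there. With $p=K_d/n$, define

$$\delta_X=p^{\frac a{2a+d}},\qquad\delta_*=p^{\frac b{2a+d}},\qquad\delta_j=2^{-j}p^{\frac b{2b+d}},\qquad H_j=K_d\delta_j^{-d/b}.$$

Let $k\ge0$ be the first index with $\delta_k\le\delta_*$. On these cubes, take a sup-norm $\delta_X$-net $\mathcal N$ of $\mathcal H^a$, with $\mathcal N=\{0\}$ if $a=0$. Take also $\delta_j$-nets $\mathcal N_j$ of $\mathcal H^b$. A Hölder ball of order $r$ on $[0,1]^d$ has $\delta$-entropy $O(\delta^{-d/r})$ [20, Thm. 2.7.1]. We may therefore assume $\log|\mathcal N|\le Cn\delta_X^2$ and $\log|\mathcal N_j|\le CH_j$. Note that $n\delta_X^2\ge1$ and $H_0=n\delta_0^2\ge1$.

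Let $\mathcal D_j$ be the finite set of functions $\mathcal Z\to2^{-j}\mathbb Z\cap[-1,1]$ that are constant on dyadic cells of side $2^{-j}$.

We obtain $v_t$ by applying Lemma 1 to $y_t$ and the equally weighted functions $v\mapsto g'(Z_t)-v$, $g'\in\mathcal N_0$. We then obtain $u_t$ by applying it to $x_t$ and four groups of functions of $u$:

1. $f'(Z_t)-u$, for $f'\in\mathcal N$;
2. $\pm w_t(g'(Z_t)-v_t)$, for $g'\in\mathcal N_0$;
3. $\pm\lambda_jw_t(g'-g'')(Z_t)$, for $g'\in\mathcal N_j$, $g''\in\mathcal N_{j-1}$, $1\le j\le k$, where $\lambda_j=\sqrt{H_j/n}/\delta_j$;
4. $\pm n^{-1/2}w_t(g'(Z_t)-v_t)$, for $g'\in\mathcal D_j$, $1\le j\le n$.

Groups 1 and 2 each have weight $1/4$. Level $j$ of groups 3 and 4 has weight $2^{-j}/4$. These weights are spread uniformly. Group 3 is a chaining device, cf. [5].

**Majority Statistic $T$:** This statistic detects covariances whose signs differ between atoms. It is omitted if $K_0=0$. Put $K=K_0$ and $m_n=\lfloor n/(16K)\rfloor\ge6$. Let $L$ be the largest odd integer not exceeding $\max\{1,m_nK^{-1/3}/6\}$.

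Cut the visits to each atom into consecutive *blocks* of length $16m_n$. The first $m_n$ visits of a block form its *pilot* and give means $\bar x,\bar y$. At each later visit, draw a sign $O_t$ with mean $(x_t-\bar x)(y_t-\bar y)/4$, using independent randomness that we add to the filtration.

Cut these later visits into *rounds* of length $2L$, numbered $j=1,2,\dots$ within the block. The last round may be incomplete. Let $W_j$ be the majority of the first $L$ signs in round $j$, and set

$$T=\sum_{\text{blocks}}\ \sum_j\ \sum_{t\text{ in the second half of round }j}j\,W_jO_t.$$

**Decision:** Enumerate all triples $(\xi_i,\eta_i,w_i)$ with $w_i\in\bigcup_j\mathcal D_j$, starting with $w_1\equiv1$. Denote their residual statistics by $S_{i,m}$, and put $m_n=1$ if $K_0=0$.

Take a net of $\mathcal H^s$ with radius $(K_d/n)^{s/(2s+d)}$ on the $d$-dimensional cubes. Let $\mathcal W$ consist of the signs of its elements, set to zero at atoms. The entropy bound gives $\log|\mathcal W|\le Cn\sum_{d\ge1}(K_d/n)^{2s/(2s+d)}$. Define

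$$t_n(m,\ell)=C_0\Big(\sqrt{n\ell}+\frac{K_0}{\sqrt m}+n\sum_{d\ge1}\mathcal L_d\,(K_d/n)^{\gamma_d}\Big),$$

where $\mathcal L_d=\log n$ if $a<b=d/2$, and $\mathcal L_d=1$ otherwise. The test rejects, $\Phi_n=1$, if any of the following holds:

- (R1) $|S_{i,m}|>t_n(m,\log(6\cdot2^i/\alpha))$ for some $i\le n$ and $m\in\{1,m_n\}$;
- (R2) $|S|>t_n(1,\log(3|\mathcal W|/\alpha))$ for $(\xi_1,\eta_1)$, $m=1$, and some $w\in\mathcal W$;
- (R3) $T>3C_1K_0\sqrt L/\alpha$ for $(\xi_1,\eta_1)$.

The constants $C_0,C_1$ are those in (2) and (3) below.

**Computational Complexity:** The statistic $T$ and the atom part of each $S$ take one pass through the data. On cubes, the nets are exponentially large, and we make no claim of computational efficiency.

## B `mFeedCI`: Proofs of Robustness and Optimality

We prove validity in Section B.1, power in Section B.2, and the matching lower bounds in Section B.3.

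### B.1 Proof of Theorem 1: Type I Error Control

**Theorem 1 (Validity: Type I Error Control of $\Phi_n$).** *Assume (A1)–(A3). Under $H_0$, for every $n$ and every $\alpha\in(0,1)$,*
$$\mathbb E[\Phi_n]\le\alpha.$$

*Proof.* We establish two estimates. First, whether or not $H_0$ holds, every residual statistic satisfies

$$\mathbb P\Big(\Big|S-\sum_{t\in I}w_tc(Z_t)\Big|>t_n(m,\ell)\Big)\le e^{-\ell},\qquad\ell\ge1.\tag{2}$$

Second, under $H_0$,

$$\mathbb E|T|\le C_1K_0\sqrt L.\tag{3}$$

Since $c\equiv0$ under $H_0$, a union bound and Markov's inequality then give probability at most $\alpha/3$ to each of (R1)–(R3).

**Proof of (2).** The deviation is at most $5n$, so we may assume $\ell\le n$. Let $I_0$ be the atom visits in $I$. The deviation equals $M+\sum_{d=0}^DR_d$, where

$$M=\sum_{t\in I}w_t\big[(x_t-u_t)(y_t-g(Z_t))-c(Z_t)\big],\qquad R_d=\sum_{t\in I_d}w_t(x_t-u_t)(g(Z_t)-v_t).$$

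The increments of $M$ are martingale differences with range at most $8$. By the Azuma–Hoeffding inequality,

$$\mathbb P(|M|>4\sqrt{2n\ell})\le2e^{-\ell}.\tag{4}$$

*Case 1: Atoms.* At an atom $z$, the factor $w_t(g(z)-v_t)$ is constant, and $\sum(x_t-u_t)$ telescopes to the last value of $x$. Hence $|R_0|\le m^{-1}\sum_z|E_z|$, where $E_z$ sums $y_t-g(z)$ over the first $m$ visits to $z$ that occur by time $n$.

For fixed signs, $\sum_z\pm E_z$ is a martingale with at most $K_0m$ predictably selected increments of range $2$. A union bound over the $2^{K_0}$ sign patterns gives, with probability at least $1-e^{-\ell}$,

$$|R_0|\le\sqrt{2K_0(K_0+\ell)/m}\le\sqrt2\big(K_0/\sqrt m+\sqrt{n\ell}\big).$$

*Case 2: Cubes.* All sums over time now run over $I_d$. Choose $f'\in\mathcal N$ within $\delta_X$ of $f$, and $g_j\in\mathcal N_j$ within $\delta_j$ of $g$. With $e_t=x_t-f(Z_t)$ and $h_t=f'(Z_t)-u_t$, we have

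$$x_t-u_t=e_t+(f-f')(Z_t)+h_t.\tag{5}$$

Inserting this into (1) for group 1 gives
$$\tfrac12\sum h_t^2\le Cn\delta_X^2-\sum e_th_t-\sum(f-f')(Z_t)h_t.$$
Hoeffding's exponential supermartingale gives $-\sum e_th_t\le\frac18\sum h_t^2+4\ell$ with probability at least $1-e^{-\ell}$. Also, $\delta_X|h_t|\le h_t^2/8+2\delta_X^2$. The same argument applies to $v_t$. Thus, with probability at least $1-2e^{-\ell}$,

$$\sum h_t^2\le C(n\delta_X^2+\ell),\qquad\sum(g_0(Z_t)-v_t)^2\le C(n\delta_0^2+\ell).\tag{6}$$

Now split $R_d$ according to
$$g-v_t=(g_0-v_t)+\sum_{j=1}^k(g_j-g_{j-1})+(g-g_k).$$
By group 2 and (6), the first part has absolute value at most $C(n\delta_0^2+\ell)$.

For link $j$, we have $\|g_j-g_{j-1}\|_\infty\le3\delta_j$. Its weight in group 3 satisfies $\log(1/\pi)\le CH_j$, because $j\le C2^{jd/b}\le CH_j$. By (1), its contribution is at most

$$\tfrac92\lambda_jn\delta_j^2+CH_j/\lambda_j\le Cn\sqrt p\,\delta_j^{1-d/(2b)}.$$

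The expression $\sqrt p\,\delta^{1-d/(2b)}$ equals $\delta_0^2$ at $\delta=\delta_0$ and equals $\delta_X\delta_*$ at $\delta=\delta_*$. Moreover, $\delta_k>\delta_*/2$. If $b\ne d/2$, the links therefore form a geometric sum bounded by $Cn(\delta_0^2+\delta_X\delta_*)$. If $b=d/2$, there are $k\le C\log n$ equal terms, and $k=0$ when $a=b$.

For the last part, use (5), Azuma–Hoeffding, and Cauchy–Schwarz. Outside an event of probability $2e^{-\ell}$, its absolute value is at most
$$\sqrt{2n\ell}+n\delta_X\delta_*+\delta_*\Big(n\sum h_t^2\Big)^{1/2}.$$
By (6), this is at most $C(\sqrt{n\ell}+n\delta_X\delta_*)$.

Finally, $\delta_0^2+\delta_X\delta_*\le2p^{\gamma_d}$, and the total failure probability is at most $(3+4D)e^{-\ell}$. Replacing $\ell$ by $\ell+\log(3+4D)$ proves (2).

**Proof of (3).** We first derive identities that also hold under alternatives. Write $K=K_0$, $m=m_n$, and $J=8m/L$. At most $K+n/(16m)\le3K$ blocks are opened, and each starts at most $J$ rounds. Since $L\ge mK^{-1/3}/18$,

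$$J^3\le CK.\tag{7}$$

After the pilot of a block $B$ at $z$, every sign in that block has conditional mean
$$\mu_B=(c(z)+e_B)/4,\qquad e_B=(f(z)-\bar x)(g(z)-\bar y).$$
Sums over $B$ below include only blocks with a complete pilot. Conditionally on a block being opened, its centered pilot sums have fourth moments at most $Cm^2$, by Azuma–Hoeffding. Hence

$$\mathbb E\sum_Be_B^2\le CK/m^2.\tag{8}$$

The majority of $L$ independent signs of mean $\mu$ has a mean $\vartheta(\mu)$ that is odd in $\mu$, with
$$\vartheta'(\mu)=L\binom{L-1}{(L-1)/2}2^{1-L}(1-\mu^2)^{(L-1)/2}.$$
The prefactor is of order $\sqrt L$. Thus

$$0\le\mu\vartheta(\mu)\le C\sqrt L\mu^2,\qquad\text{and}\qquad\mu\vartheta(\mu)\ge\sqrt L\mu^2/C\quad\text{if }L\mu^2\le25.\tag{9}$$

For the analysis, complete every unfinished first half with fictitious signs of mean $\mu_B$. Let $r_B$ be the number of rounds started in $B$. Let $l_j$ be the number of observed visits in the second half of round $j$, so that $l_j=L$ for $j<r_B$. Then

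$$T=M_T+\sum_BD_B,\qquad D_B=\mu_B\sum_{j\le r_B}jW_jl_j.$$

Here $M_T$ is a martingale, and $\mathbb EM_T^2\le nJ^2\le CKLJ^3\le CK^2L$ by (7). Moreover,

$$\Big|D_B-L\mu_B\vartheta(\mu_B)\frac{r_B(r_B+1)}2-N_B\Big|\le L|\mu_B|r_B,\qquad N_B=L\mu_B\sum_{j\le r_B}j\big(W_j-\vartheta(\mu_B)\big).\tag{10}$$

Each $W_j-\vartheta(\mu_B)$ is the sum of the increments of its Doob martingale, and these occur only at visits in round $j$. Different rounds therefore contribute orthogonal terms, even if their visits interleave. For any collection $\mathcal B$ of blocks selected by the value of $\mu_B$, it follows that

$$\mathbb E\Big(\sum_{B\in\mathcal B}N_B\Big)^2\le L^2J^3\,\mathbb E\sum_{B\in\mathcal B}\mu_B^2.\tag{11}$$

Under $H_0$, (8) gives $\mathbb E\sum\mu_B^2\le CK/m^2$ and $\mathbb E\sum|\mu_B|\le CK/m$. Sum (10) over blocks. The terms containing $\vartheta$ have total expectation at most $CL^{3/2}J^2K/m^2\le CK$. The right-hand sides have total expectation at most $CLJK/m\le CK$. The bound in (11) is at most $CJK\le CK^2$. Together with the bound on $M_T$, this proves (3). □

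Note that using level $\alpha/(n(n+1))$ at sample size $n$ controls the probability of ever rejecting, so the data may be monitored continuously.

### B.2 Proof of Theorem 2: Type II Error Control

For the covariance $c$ of the first feature pair, define

$$\Delta^+=\max\{\inf_zc(z),\ \inf_z(-c(z))\},\qquad\Delta^\pm=\text{the }\lceil n/2\rceil\text{-th largest of }|c(Z_1)|,\dots,|c(Z_n)|.$$

Thus $\Delta^\pm\ge\varepsilon$ means that at least half of the observations carry dependence of size at least $\varepsilon$. For signs $X,Y$ with identity features, $|c(z)|/2$ is the total variation distance between $P_{XY|Z=z}$ and the product of its marginals.

**Theorem 2 (Power: Type II Error Control of $\Phi_n$).** *Assume (A1) and (A2), and let $\alpha,\beta\in(0,1)$.*

*(i) Assume (A4), and let $P_{XY|Z=z}$ fail to be a product on a set of positive $P_Z$-measure. If the levels satisfy $\log(1/\alpha_n)=o(n)$, then almost surely $\Phi_n=1$ for all large $n$.*

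*(ii) Assume (A3). If $\Delta^+\ge C\big(\bar\rho_n^++\sqrt{\log(1/(\alpha\beta))/n}\big)$, then $\mathbb P(\Phi_n=0)\le\beta$.*

*(iii) Assume (A3) and $c\in\mathcal H^s$. There is a constant $A$, depending only on $\alpha,\beta,a,b,s,\Lambda,D$, such that*
$$\mathbb P(\Phi_n=0,\ \Delta^\pm\ge A\bar\rho_n^\pm)\le\beta.$$

*Proof.* (i) Products of features separate finite signed measures on $\mathcal X\times\mathcal Y$, as follows by applying (A2) in each coordinate. Hence some feature pair has $c\ne0$ on a set of positive measure. The set $\bigcup_j\mathcal D_j$ is $L^1(P_Z)$-dense among functions into $[-1,1]$. Therefore some triple $i$ has $\int wc\,dP_Z\ne0$.

Consider $S_{i,1}$. We have $|R_0|\le2K_0$. For $d\ge1$, $j\le n$, and $g'\in\mathcal D_j$, group 4 gives the pathwise bound

$$|R_d|\le\sqrt n\,\big(2+\log(2^{j+3}|\mathcal D_j|)\big)+2\sum_{t\le n}|g-g'|(Z_t).\tag{12}$$

Neither this bound nor (4) uses (A3). By (A4) and density, $R_d/n\to0$ almost surely. By (4) and Borel–Cantelli, $M/n\to0$ almost surely. Thus $S_{i,1}/n\to\int wc\,dP_Z$, while its threshold is $o(n)$.

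(ii) For $S_{1,m_n}$, we have $|I|\ge15n/16$ and $K_0/\sqrt{m_n}\le Cn(K_0/n)^{3/2}$. Apply (2) with $\ell=\log(e/\beta)$ and compare with (R1).

(iii) Put $\varepsilon=A\bar\rho_n^\pm$, and call $t$ *strong* if $|c(Z_t)|\ge\varepsilon$. On $\{\Delta^\pm\ge\varepsilon\}$, at least one of the following cases occurs.

*Case 1: At least $n/4$ strong times lie in cubes.* Let $w\in\mathcal W$ come from a net element $c'$ approximating $c$. On cubes, $wc\ge|c|-2|c-c'|$. Hence $\sum_Iw_tc(Z_t)\ge n\varepsilon/4-2n\bar\rho_n^\pm$. The threshold in (R2) is at most an $\alpha$-dependent multiple of $n\bar\rho_n^\pm$. For large $A$, (2) bounds the probability of this case together with $\Phi_n=0$ by $\beta/3$.

*Case 2: At least $n/4$ strong times lie at atoms.* Keep the notation from the proof of (3). Let $\bar r_B$ count the complete rounds in $B$. We claim that

$$T\ge\frac1C\sum_BL|\mu_B|\min\{1,\sqrt L|\mu_B|\}\,\bar r_B^2-\Xi,\qquad\Xi\ge0,\quad\mathbb E\,\Xi\le CK\sqrt L.\tag{13}$$

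First, consider blocks with $L\mu_B^2\le25$. By (9), (10), and completing the square,

$$D_B\ge\frac{L^{3/2}\mu_B^2r_B^2}{C}-L|\mu_B|r_B+N_B\ge\frac{L^{3/2}\mu_B^2r_B^2}{2C}-C\sqrt L+N_B.$$

By (7) and (11), the sum of these $N_B$ has second moment at most $75KLJ^3\le CK^2L$.

Second, consider a block with $L\mu_B^2>25$. Put $s_j=W_j\operatorname{sign}\mu_B$ and
$$G_B=\max_{0\le r\le r_B}\sum_{j\le r}j\big(\tfrac12-s_j\big).$$
The number $D_B/(L|\mu_B|)$ is a convex combination of $\sum_{j\le\bar r_B}js_j$ and $\sum_{j\le r_B}js_j$. Hence $D_B\ge L|\mu_B|(\bar r_B^2/4-G_B)$.

The $r$-th sum defining $G_B$ is at most $2r^2$. It is positive only if more than $r/8$ of $s_1,\dots,s_r$ equal $-1$. Given the start of its round, each does so with probability at most $e^{-L\mu_B^2/2}$. Conditionally on the past at the end of the pilot, we obtain

$$\mathbb E\,G_B\le\sum_{r\ge1}2r^2\big(2e^{-L\mu_B^2/16}\big)^r\le Ce^{-L\mu_B^2/16}.$$

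Thus $L|\mu_B|G_B$ has conditional mean at most $C\sqrt L$. Summing over at most $3K$ blocks and including $|M_T|$ in $\Xi$ proves (13).

It remains to bound the sum in (13). Pilots contain at most $Km+n/16\le n/8$ visits. Incomplete rounds contain at most $6KL\le n/16$ visits. By the choice of $L$,
$$\sqrt L/m\le C\big(K/n+K^{1/3}/\sqrt n\big),$$
so $m\varepsilon\ge A\sqrt L/C$. By (8), blocks with $|e_B|>\varepsilon/2$ contain at most $Cn/(m\varepsilon)^2$ visits in expectation. For large $A$, they contain at most $n/32$ visits with probability at least $1-\beta/3$.

On this event, at least $n/32$ strong times lie in complete rounds of blocks with $|\mu_B|\ge\varepsilon/8$. These blocks satisfy $\sum\bar r_B\ge n/(64L)$. Cauchy–Schwarz gives $\sum\bar r_B^2\ge Km^2/(CL^2)$. Since $L\le m$, the first term in (13) is, for $A\ge1$, at least

$$\frac KC\min\Big\{\frac{m^2\varepsilon}L,\frac{m^2\varepsilon^2}{\sqrt L}\Big\}\ge\frac ACK\sqrt L.$$

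For large $A$, Markov's inequality for $\Xi$ shows that (R3) holds outside a further event of probability $\beta/3$. □

Note that bounding the bias by a product of two optimal regression errors, as in [16], gives $K_0/n$ at atoms and the exponent $\frac a{2a+d}+\frac b{2b+d}$ on cubes. Part (ii) improves the former to $(K_0/n)^{3/2}$ and improves the latter whenever $a<b$. For i.i.d. data, gains over the product bound are known through cross-fitting [12], which relies on independent folds.

### B.3 Proof of Theorem 3: Optimality

**Theorem 3 (Optimality: Lower Bounds for Every Test).** *Let $X,Y\in\{-1,1\}$, with the identity and the constant $1$ as features, in this order. Let $\alpha+\beta<1$. There is $\kappa_0>0$, depending only on $\alpha,\beta,a,b,s,\Lambda,D$, with the following property. Let $\Phi$ be any test of level $\alpha$ over all null processes satisfying (A1)–(A3). For each $\bullet\in\{+,\pm\}$, some process satisfying (A1)–(A3) and $c\in\mathcal H^s$ has*
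$$\mathbb P(\Phi=0,\ \Delta^\bullet\ge\kappa_0\rho_n^\bullet)>\beta.$$

*Proof.* Each rate is a sum of at most $2D+4$ terms, so it suffices to treat the terms separately. Let $\kappa>0$ be small. For each term, we find a mixture of alternatives under which $\Phi=0$ and the required separation hold with probability at least $1-\alpha-C\kappa$. Some member of the mixture then has the same property. The alternatives for $\rho_n^+$ have constant $c$, so they also serve for $\Delta^\pm$.

For $n^{-1/2}$, keep $Z_t$ constant and compare the uniform law with $(1+\kappa xy/\sqrt n)/4$. The Kullback–Leibler divergence between the samples is at most $\kappa^2$, and Pinsker's inequality applies.

The other terms share one device. The design works through a list of cells, each with an independent parameter $\theta\sim A_\emptyset$ and a kernel $P_\theta(o|z)$, where $o=(x,y)$. Let $h$ be the word of outcomes seen in the current cell. Suppose we specify points $z_h$, laws $A_h$, and numbers $r_{ho}\in[0,1]$ such that

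$$r_{ho}\,q_h(o)\,A_{ho}(d\theta)\le P_\theta(o|z_h)\,A_h(d\theta),\qquad q_h(o):=\int P_\theta(o|z_h)\,A_h(d\theta).\tag{14}$$

Sample at $z_h$. After seeing $o$, stay in the cell with probability equal to the density, at $\theta$, of the left side of (14) with respect to the right side. Otherwise, depart to the next cell with the empty word. For fixed parameters, this process satisfies (A1).

By Bayes' rule and induction, the current parameter has law $A_h$ given the observations and the current cell. Hence, after averaging over the parameters, **the next outcome has law $q_h$, and the design stays with probability $r_{ho}$.**

We analyze an unlimited list of cells. The actual design stops moving when its finite list is exhausted, and agrees with the unlimited one until then. By Markov's inequality, the probability of exhaustion is at most the expected number of departures divided by the number of cells. In each case, this ratio will be at most $C\kappa$.

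*Case 1: The term $(K_d/n)^{\gamma_d}$.* Divide each $d$-dimensional cube into $\nu^d$ cells, where $\nu=\lceil(n/K_d)^{1/(2a+d)}\rceil$. In local coordinates $\zeta\in[0,1]^d$, put
$$b_\theta(\zeta)=\chi(\zeta)\sin(\theta-4\pi\zeta_1).$$
Here $\chi$ is a smooth bump supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For every angle $\phi$, there is a point of the cell at which $b_\theta=\sin(\theta-\phi)$ for all $\theta$.

Under the null, let $X,Y$ be independent signs with means $\sigma_Xb_\theta$ and $\sigma_Yb_\theta$, where $\sigma_X=\kappa\nu^{-a}\ge\sigma_Y=\kappa\nu^{-b}$. Use the uniform kernel elsewhere. For small $\kappa$, (A3) holds.

Let $A_h$ have density $p_0(\theta-\phi_h)$ on the circle, where $p_0(\omega)\propto e^{\cos\omega}$. Sample at angle $\phi_h$, with $\phi_\emptyset=0$. By symmetry,
$$q_h(x,y)=(1+\varepsilon xy)/4,\qquad\varepsilon=\sigma_X\sigma_Y\int\sin^2\omega\;p_0(\omega)\,d\omega.$$
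Set $\phi_{ho}=\phi_h+\delta$ with $\delta=\sigma_Xx+\sigma_Yy$, and write $\omega=\theta-\phi_h$. Taylor's theorem gives

$$\log\frac{p_0(\omega-\delta)}{p_0(\omega)}\le\delta\sin\omega+2\sigma_X^2,\qquad\log\big(4P_\theta(o|z_h)\big)\ge\delta\sin\omega-2\sigma_X^2.\tag{15}$$

Also, $\log(4q_h(o))\le\sigma_X^2$. Thus (14) holds with $r_{ho}=e^{-5\sigma_X^2}$.

Until exhaustion, the null mixture therefore has exactly the law of an alternative with the constant kernel $(1+\varepsilon xy)/4$. The expected number of departures is at most $5n\sigma_X^2\le5\kappa^2K_d\nu^d$. Moreover, $\varepsilon\ge\kappa^2(K_d/n)^{(a+b)/(2a+d)}/C$. Repeating the construction with $a$ replaced by $b$ still satisfies (A3) and gives the exponent $2b/(2b+d)$.

*Case 2: The term $(K_0/n)^{3/2}$.* The cells are the atoms. Let $\sigma=\kappa\sqrt{K_0/n}\le1/12$ and $\theta\in\{-1,0,1\}$, and put

$$P_\theta(x,y)=\tfrac14(1+\sigma\theta x)(1+\sigma\theta y),\qquad Q_\theta(x,y)=P_\theta(x,y)+\tfrac14\sigma^3xy.$$

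The alternative uses $Q_\theta$ with independent uniform parameters at atoms, and $Q_0$ on cubes. Its covariance is $\sigma^3$ everywhere. Let $B_h$ be its posterior for the current parameter. Its design stays with probability $r_{ho}=(1+120\sigma^2)^{-1}$ if $\min_\theta B_{ho}(\theta)\ge1/6$, and with probability $r_{ho}=0$ otherwise.

The null uses $P_\theta$. For every word $h$ at which the design can stay, put
$$A_h=B_h+\sigma v,\qquad v=(\tfrac12,-1,\tfrac12).$$
Then $A_h\ge1/12$. Since $\sum_\theta v(\theta)P_\theta(x,y)=\sigma^2xy/4$, the predictive law $q_h$ of the null equals that of the alternative.

Each $P_\theta(o)$ is at least $1/5$ and varies by at most $\sigma$ over $\theta$. Whenever $r_{ho}>0$, we thus have

$$q_h(o)A_{ho}(\theta)-P_\theta(o)A_h(\theta)=\tfrac14\sigma^3xyB_h(\theta)+\sigma v(\theta)\big(q_h(o)-P_\theta(o)\big)\le2\sigma^2.$$

As $P_\theta(o)A_h(\theta)\ge1/60$, (14) follows. The two mixtures therefore coincide until exhaustion.

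Departures with $r_{ho}>0$ have expected number at most $120n\sigma^2$. To count the others, note that the posterior vectors under the alternative are martingales, with $|B_{ho}(\theta)-B_h(\theta)|\le5\sigma B_h(\theta)$. The sum over cells of their squared distances from the uniform law has expectation at most $25n\sigma^2$. Each departure with $r_{ho}=0$ contributes at least $1/36$ to this sum. The expected total number of departures is at most $1020n\sigma^2=1020\kappa^2K_0$.

*Case 3: The term $(K_d/n)^{s/(2s+d)}$.* Now the device generates the alternative. Use the cells and priors of Case 1, with $\nu=\lceil(n/K_d)^{1/(2s+d)}\rceil$ and $\sigma=\kappa\nu^{-s}$. Take the kernel $(1+\sigma b_\theta xy)/4$ and set $\phi_{ho}=\phi_h+\sigma xy$.

Then $f=g=0$, $c\in\mathcal H^s$, and $q_h$ is uniform. The calculation in (15) gives (14) with $r_{ho}=e^{-2\sigma^2}$. Hence the mixture coincides with a null process until exhaustion, which has probability at most $2\kappa^2$.

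In the unlimited process, $\theta-\phi_h$ has density $p_0$ at every step. Thus $\mathbb P(|c(Z_t)|<\kappa\sigma)\le C\kappa$. By Markov's inequality, $\Delta^\pm\ge\kappa\sigma$ with probability at least $1-C\kappa$.

*Case 4: The terms $K_0/n$ and $K_0^{1/3}/\sqrt n$.* At each atom, use the alternative $(1+\sigma\theta xy)/4$ with a fair sign $\theta$. Use the uniform kernel on cubes. The design visits only atoms, so $\Delta^\pm=\sigma$.

Fix $\tau\in[0,1/2]$. If $A_h$ has mean $\mu$, the posterior mean after $o$ is
$$\mu'=\frac{\mu+\sigma xy}{1+\sigma\mu xy},\qquad|\mu'-\mu|\le2\sigma.$$
Let $A_{ho}$ have mean $\mu''$, the projection of $\mu'$ onto $[-\tau,\tau]$. Then (14) holds with $r_{ho}=(1-|\mu'|)/(1-|\mu''|)$, and $1-r_{ho}\le2|\mu'-\mu''|$.

The predictive law is $(1+\sigma\mu xy)/4$ with $|\mu|\le\tau$. Compare it with the null process that has uniform outcomes and stays with probabilities $r_{ho}$. By the chain rule, the Kullback–Leibler divergence is at most $n\sigma^2\tau^2$.

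First, take $\tau=0$ and $\sigma=\kappa K_0/n$. The divergence vanishes, and the expected number of departures is $n\sigma=\kappa K_0$.

Second, take $\tau=K_0^{-1/3}/2$ and $\sigma=\kappa K_0^{1/3}/\sqrt n$. The divergence is at most $\kappa^2/4$. Each Bayes update raises $\mu^2$ by at most $4\sigma^2$ in expectation. Each projection lowers it by at least $2\tau|\mu'-\mu''|$, and a departure resets it to zero. Since $\mu^2$ starts at zero and remains nonnegative, the expected number of departures is at most
$$2\,\mathbb E\sum_t|\mu_t'-\mu_t''|\le4n\sigma^2/\tau=8\kappa^2K_0.$$
Pinsker's inequality completes this case and the proof. □

Note that feedback has a real cost. For a design fixed in advance with $K_0\le n/2$ atoms, there are at least $n/4$ disjoint pairs of visits to a common atom. Their products $(X-X')(Y-Y')$ detect a covariance of constant sign at rate $n^{-1/2}$. Under feedback, this rate requires $K_0=O(n^{2/3})$. For arbitrary signs, $O(K^{7/8}/\varepsilon+K^{1/2}/\varepsilon^2)$ i.i.d. samples suffice [2], compared with $\Theta(K/\varepsilon+K^{2/3}/\varepsilon^2)$ here.

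## C `mFeedCI`-based Constraint-based Causal Discovery

We describe causal discovery with feedback in Section C.1 and prove consistency in Section C.2.

### C.1 Constraint-Based Causal Discovery under Feedback

Let $\mathbf V_t$ be an adapted vector of finitely many variables. Let $U_t$ be an observed $\mathcal F_{t-1}$-measurable context, such as machine settings or lagged values. Suppose that $\mathbf V_t$ has law $P_{\mathbf V|U=U_t}$ given $\mathcal F_{t-1}$. The context and each variable take values in a finite union of atoms and cubes. A constant context gives the i.i.d. sampling of [7].

The PC algorithm [18] asks whether $X\perp\!\!\!\perp Y\,|\,\mathbf S$ for $X,Y\in\mathbf V$ and $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. We answer with $Z=(U,\mathbf S)$, where the kernel $P_{XY|Z}$ is obtained by disintegrating $P_{\mathbf V|U=u}$ for every $u$.

For a DAG $\mathcal G$ on $\mathbf V$, the *Markov condition* says that d-separation implies $H_0$ for a version of this kernel. *Faithfulness* says that d-connection implies dependence on a set of positive limiting measure.

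Consistency does not require knowledge of the smoothness. Build the statistics with any choice of $a,b,\Lambda$, and let $\Phi_n^\circ$ reject when $\max_{i\le n}|S_{i,1}|>n/\log n$.

### C.2 Proof of Theorem 4: Consistent Causal Discovery

**Theorem 4 (Strong Consistency of `mFeedCI`-based Causal Discovery).** *Assume the Markov condition, faithfulness, and (A4) for $(U_t,\mathbf V_t)$. For each d-separated query, assume that the feature regressions lie in a common Hölder ball of some unknown positive order and finite radius. Then, almost surely, the PC algorithm using $\Phi_n^\circ$ returns the CPDAG of $\mathcal G$ for all large $n$.*

*Proof.* Each query satisfies (A1) once $\mathcal F_{t-1}$ is enlarged by $\sigma(\mathbf S_t)$. For a d-connected query, the proof of Theorem 2(i) shows that some $S_{i,1}/n$ has a nonzero limit. Hence the test eventually rejects.

For a d-separated query, let $b'>0$ be the Hölder order, and take $D\ge1$. Apply (12) with $j=\lceil\log_2n/(4D)\rceil$. Then $\log|\mathcal D_j|=O(n^{1/4}\log n)$, and every regression $g$ is within $O(2^{-j\min\{b',1\}})$ of $\mathcal D_j$ in sup norm. Thus, for some $\epsilon>0$, we have $\sum_d|R_d|=O(n^{1-\epsilon})$ uniformly in $i\le n$.

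By (4) with $\ell=3\log n$, a union bound, and Borel–Cantelli, the martingale terms are uniformly $O(\sqrt{n\log n})$ almost surely. Hence the test eventually accepts.

There are finitely many queries, so almost surely all are answered correctly from some sample size on. With correct answers, the PC algorithm returns the true CPDAG [10,18]. □

## D Summary and Limitations

**Summary:** For mixed data, `mFeedCI` has finite-sample level under unknown feedback and is consistent against every alternative on ergodic data. It attains the minimax detection rates, including their dependence on the numbers of atoms and continuous strata. A variant recovers the CPDAG almost surely.

**Limitations:** The results concern a new test and do not validate `mCMIkNN`. Finite-sample level uses the known smoothness bound (A3), which [7] does not assume. A logarithmic gap remains when $a<b=d/2$. The lower bounds use sampling rules that are unknown to the analyst and may depend on the kernel, so faster rates can be possible when more is known about the design. Finally, the constants are not optimized, and an efficient implementation on cubes remains open.
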